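\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bay}{\mathrm{Bay}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{\textsc{Kernel Estimation of Spot Volatility under Arbitrary Leverage: Sharp Mean Squared Error and Exact Minimax Risk}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

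\begin{document}
\maketitle

\begin{abstract}
Bandwidth and kernel selection for spot volatility rests on an expansion of the mean squared error (MSE). Figueroa-L\'opez and Li derived it for a volatility that is independent of the Brownian motion driving the price. We remove this hypothesis and put nothing in its place. A third term then appears, of the same order as the other two at the optimal bandwidth. For volatilities of fractional type, with any Hurst index in $(0,1)$, we determine its exact range for every kernel. The term vanishes in the Heston, rough Heston and log-normal fractional models, whatever the correlation, and there the optimal kernel has an explicit Fourier transform. We then find the exact asymptotic minimax MSE over all estimators under arbitrary leverage. It is given by the best constant in a causal interpolation inequality, and kernel estimators come arbitrarily close to it. For Brownian-type volatility it is exactly twice the optimal value in the no-leverage formula, and the exponential kernel attains it with an unchanged bandwidth.
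\end{abstract}

\section{Introduction}

Asset prices and their volatility do not move independently. This dependence, known as leverage, is part of nearly every model $dX_t=\mu_tdt+\sigma_tdB_t$ in current use, from the Heston model to the rough models that followed Gatheral et al.\ (2018). A theory of spot volatility estimation should therefore say what leverage does to the accuracy of an estimator, and whether it changes the best choice of tuning parameters.

The usual estimator of the spot variance $V_\tau=\sigma_\tau^2$ is a kernel average of squared returns; see Foster and Nelson (1996), Fan and Wang (2008) and Kristensen (2010). Our starting point is the main result of Figueroa-L\'opez and Li \cite[Theorem 3.1]{FL}. Suppose that the increments of $V$ near $\tau$ have covariance $LC_\gamma$ to first order, with $C_\gamma$ homogeneous of degree $\gamma$. For a kernel $K$, bandwidth $h$ and sampling step $\Delta$, they show that
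\begin{equation}\label{old}
\MSE=2\,\E[V_\tau^2]\frac{\Delta}{h}\int K^2+Lh^\gamma\iint K(x)K(y)C_\gamma(x,y)\,dx\,dy+o\Big(\frac\Delta h+h^\gamma\Big),
\end{equation}
provided that $(\mu,\sigma)$ is independent of $B$. They deduce that the exponential kernel is the best kernel for Brownian-type volatility, and treat the long-memory fractional case numerically.

Leverage is allowed in several central limit theorems at the optimal rate: Jacod and Protter (2012, Section 13.3) for uniform kernels, and Figueroa-L\'opez and Wu (2024) and Boniece et al.\ (2025) for general ones. These results also cover jumps. However, they take $V$ to be an It\^o semimartingale with c\`adl\`ag diffusion and correlation coefficients, which makes the two sources of error asymptotically independent. Their optimality statements compare kernels only with other kernels. Nelson (1996) studies optimal ARCH smoothers for a specified diffusion. For rough volatility with leverage, Chong et al.\ (2024) and Chen et al.\ (2026) use local averages as a step towards other parameters. As far as we know, neither the MSE nor the minimax constant has been determined when the dependence between $V$ and $B$ is unrestricted.

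We settle both questions, keeping only the moment and scaling assumptions of \cite{FL}. First, Theorem \ref{thm:mse} adds a leverage term to \eqref{old} and bounds its coefficient by a functional $\Lambda(K)$. It also shows that the term vanishes under a weak condition, satisfied by independent volatilities and by the common correlated models. Second, Theorem \ref{thm:sharp} shows that in the fractional case the coefficient can approach every point of $[-\Lambda(K),\Lambda(K)]$, and that $\Lambda(K)>0$. Hence \eqref{old} can fail for every kernel. Third, Theorem \ref{thm:minimax} shows that the minimax MSE over all estimators is asymptotic to $R_\gamma\,(2\E[V_\tau^2]\Delta)^{\gamma/(1+\gamma)}L^{1/(1+\gamma)}$, where
\begin{equation}\label{Rgamma}
R_\gamma=\sup\Big\{f(0)^2:\ \int_{-\infty}^t(\cD f)^2+\int_t^\infty f^2\le1\ \text{ for all }t\in\R\Big\}
\end{equation}
and $\cD$ is a one-sided derivative of order $(1+\gamma)/2$. The constraint expresses the only restriction that remains under arbitrary leverage: past volatility is uncorrelated with future sampling noise. We find $R_1=1$, while the minimum in \eqref{old} corresponds to $1/2$.

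Several of our tools come from other subjects. A cross term with locally constant correlation already occurs in the asymptotic variance of Foster and Nelson (1996). Worst-case correlation between signal and noise was studied for stationary linear filters by Moustakides and Kassam (1983). The optimal kernel of Section \ref{sec:wiener} is the smoother of Wiener (1949), and the duality in Section \ref{sec:minimax} follows the pattern of optimal recovery (Donoho, 1994). The constraint defining $\Lambda(K)$ is the interpolation condition of Lance (1969) for triangular operators. The recursion in Lemma \ref{lem:design} is a discrete form of the insider strategies of Kyle (1985) and Back and Pedersen (1998), and our lower bound ends with the inequality of Chapman and Robbins (1951).

Section 2 sets out the assumptions and checks them for common models. Section 3 contains the MSE expansion, and Section 4 treats kernel selection and the minimax risk. The least favourable models are built in Section 5. The more technical proofs are in the Appendix.

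\section{The Estimator and the Assumptions}

We first define the estimator and state the conditions on the volatility. We then give examples and a basic decomposition of the error.

\subsection{Framework}

Let $B$ be a Brownian motion with respect to a filtration $\mathbb F=(\F_t)$, let $\mu$ and $\sigma\ge0$ be progressively measurable, and put $V=\sigma^2$. The process $dX_t=\mu_tdt+\sigma_tdB_t$ is observed at $t_i=i\Delta$, $0\le i\le n$, where $\Delta=T/n$. Fix $\tau\in(0,T)$ and write
\[
I_i=[t_{i-1},t_i],\qquad x_i=(t_i-\tau)/h,\qquad \Delta_iX=X_{t_i}-X_{t_{i-1}},\qquad b_i=\Delta_iB/\sqrt\Delta .
\]
The kernel estimator and its risk are
\[
\hat V_{n,h}(K)=\frac1h\sum_{i=1}^nK(x_{i-1})(\Delta_iX)^2,\qquad \MSE_{n,h}(K)=\E\big(\hat V_{n,h}(K)-V_\tau\big)^2 .
\]
Limits are taken as $n\to\infty$, with $h\to0$ and $\Delta/h\to0$. We write $\langle\phi,\phi'\rangle=\int\phi\phi'$ and $\|\phi\|^2=\int\phi^2$ for functions on $\R$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

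\subsection{Assumptions on the Volatility}

The next two conditions are Assumptions 2 and 4 of \cite{FL}. We need the scaling only at $\tau$. We take $C_\gamma$ continuous, as it is in all the examples given there.

\begin{assumption}\label{A1}
$\sup_{t\le T}\E[\mu_t^4+V_t^2]<\infty$, and $q:=\E V_\tau^2>0$.
\end{assumption}

\begin{assumption}\label{A2}
There are $L,\gamma>0$ and a continuous function $C_\gamma$, positively homogeneous of degree $\gamma$, such that
\[
\E[(V_{\tau+r}-V_\tau)(V_{\tau+s}-V_\tau)]=LC_\gamma(r,s)+o\big((r^2+s^2)^{\gamma/2}\big),\qquad r,s\to0 .
\]
\end{assumption}

A \emph{uniform class} is a family of models with the same $(q,L,C_\gamma)$ in which the moment bound and the remainder above are uniform.

The following condition is \emph{not} a standing assumption. It is used only to show that the leverage term vanishes. Let $\int_0^T\kappa_r(s)dB_s$ be the $L^2$ projection of $V_{\tau+r}-V_\tau$ on the space of It\^o integrals with respect to $B$.

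\begin{assumption}[Regular leverage]\label{A3}
\[
\lim_{\delta\downarrow0}\ \limsup_{r\to0}\ |r|^{-\gamma}\int_0^T\big\|\kappa_r(s)-\E[\kappa_r(s)\mid\F_{(s-\delta|r|)^+}]\big\|_2^2\,ds=0 .
\]
\end{assumption}

\subsection{The Fractional Case and Common Volatility Processes}

By the \emph{fractional case} we mean that $\gamma=2H\in(0,2)$ and $C_\gamma(r,s)=\frac12(|r|^\gamma+|s|^\gamma-|r-s|^\gamma)$. Put $s_\gamma=\Gamma(1+\gamma)\sin(\pi\gamma/2)$ and, for $w\in L^2(\R)$,
\[
g_x(s)=\frac{\sqrt{s_\gamma}}{\Gamma(H+\frac12)}\Big[(x-s)_+^{H-1/2}-(-s)_+^{H-1/2}\Big],\qquad \mathcal Iw(x)=\langle g_x,w\rangle .
\]
Then $\langle g_x,g_y\rangle=C_\gamma(x,y)$. If $W$ is a two-sided Brownian motion, $B^H_t=\int g_t\,dW$ is a fractional Brownian motion \cite{MVN}. This representation is invertible \cite{PT}, in the sense that
\begin{equation}\label{total}
\{g_x-g_y:\ x,y\le t\}\ \text{ spans a dense subspace of }L^2(-\infty,t].
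\end{equation}
The map $w\mapsto\mathcal Iw(\cdot+r)-\mathcal Iw$ has Fourier multiplier $\sqrt{s_\gamma}(e^{i\lambda r}-1)(i\lambda)^{-H-1/2}$. Hence a continuous $f\in L^2$ has the form $f(0)+\mathcal Iw$ exactly when it lies in the Sobolev space of order $H+\frac12$. In that case we write $w=\cD f$, and
\begin{equation}\label{sob}
\|\cD f\|^2=\frac1{2\pi s_\gamma}\int|\lambda|^{1+\gamma}|\hat f(\lambda)|^2d\lambda,\qquad \hat f(\lambda)=\int e^{-i\lambda x}f(x)dx .
\end{equation}
For $\gamma=1$ we have $\cD f=f'$.

Our lower bounds use the class $\cP$ of models with $X_0=0$, $\mu=0$ and
\[
V_t=v\exp(\nu B^H_t),\qquad \nu^2=L/q,\qquad v^2e^{2\nu^2\tau^\gamma}=q .
\]
Here $W$ has the law of a two-sided Brownian motion, and $(W_s)_{s\le t}$ is $\F_t$-measurable for $t\ge0$. The law of $V$ is the same throughout $\cP$; only its dependence on $B$ varies.

\begin{proposition}\label{prop:examples}
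\begin{enumerate}
\item[(i)] If $(\mu,\sigma)$ is independent of $B$, Assumption \ref{A3} holds for the filtration generated by the whole path of $(\mu,\sigma)$ and the past of $B$.
\item[(ii)] Let $\mathbf B$ be a multivariate $\mathbb F$-Brownian motion with first coordinate $B$. Let $\vartheta$ be predictable, bounded in $L^2$, and $L^2$-continuous at $\tau$, with $L=\E|\vartheta_\tau|^2>0$. If
\begin{equation}\label{volterra}
V_{\tau+r}-V_\tau=\int_0^Tg_r(s-\tau)\,\vartheta_s\cdot d\mathbf B_s+o_{L^2}(|r|^H),
\end{equation}
then Assumption \ref{A2} holds in the fractional case, and so does Assumption \ref{A3}.
\item[(iii)] $\cP$ is a uniform class with constants $(q,L,C_\gamma)$.
\end{enumerate}
\end{proposition}

\begin{example}
Let $\varrho\in[-1,1]$ be the correlation parameter and $\mathbf e=(\varrho,\sqrt{1-\varrho^2})$. The Heston and rough Heston models satisfy \eqref{volterra} with $\vartheta_s$ proportional to $\sqrt{V_s}\,\mathbf e$, since their drift contributes $O_{L^2}(|r|^{H+1/2})$. The model in $\cP$ with $dW=\mathbf e\cdot d\mathbf B$ on $[0,T]$ satisfies it with $\vartheta_s=\nu V_s\mathbf e$. Indeed, with $\tau'=\tau-|r|^{1/2}$, both sides equal $\nu V_{\tau'}\int_{\tau'}^Tg_r(s-\tau)dW_s+o_{L^2}(|r|^H)$.
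\end{example}

\subsection{Conditions on the Kernel and a Preliminary Result}

Let $\mathcal V$ be the space of integrable functions of bounded variation. A kernel $K\in\mathcal V$ is \emph{admissible} if $\int K=1$ and $\int|K(x)||x|^{\gamma/2}dx<\infty$. Every kernel allowed in \cite{FL} is admissible. Put $Q(K)=\iint K(x)K(y)C_\gamma(x,y)dxdy$. In the fractional case,
\[
G:=\int K(x)g_x\,dx\in L^2,\qquad Q(K)=\|G\|^2,\qquad\langle K,\mathcal Iw\rangle=\langle G,w\rangle .
\]
The sampling noise and the local fluctuation of $V$ are described by
\[
N_n(\phi)=\sqrt{\frac\Delta h}\sum_{i=1}^n\phi(x_{i-1})V_{t_{i-1}}(b_i^2-1),\qquad
Y_h(x)=\frac{V_{\tau+hx}-V_\tau}{h^{\gamma/2}}\,1_{\{\tau+hx\in[0,T]\}} .
\]
We also write $Y_h(K)=\int K(x)Y_h(x)dx$.

\begin{lemma}\label{lem:dec}
Let Assumptions \ref{A1} and \ref{A2} hold, let $K$ be admissible and let $\phi\in\mathcal V$. Then
\[
\hat V_{n,h}(K)-V_\tau=\sqrt{\Delta/h}\,N_n(K)+h^{\gamma/2}Y_h(K)+o_{L^2}\big(\sqrt{\Delta/h}+h^{\gamma/2}\big).
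\]
Moreover $\|Y_h(x)\|_2\le c|x|^{\gamma/2}$, and
\[
\E N_n(\phi)^2\to2q\|\phi\|^2,\qquad\E[Y_h(x)Y_h(y)]\to LC_\gamma(x,y),\qquad\E Y_h(K)^2\to LQ(K).
\]
The model may vary with $n$ within a uniform class.
\end{lemma}

\section{Approximation of the MSE under Leverage}

In this section we find which correlations between $N_n$ and $Y_h$ are compatible with adaptedness. This gives the MSE expansion. We then state that the resulting bound cannot be improved.

\subsection{The Leverage Term}

By Lemma \ref{lem:dec}, the only part of the MSE not yet known is
\[
\ell_n(K):=\E[N_n(K)Y_h(K)]/\sqrt{2qL}.
\]
For a function $f$, define its energy up to time $t$ by
\[
\cE_t(f)=\sup\Big\{2\sum_kc_kf(y_k)-\sum_{k,l}c_kc_lC_\gamma(y_k,y_l)\Big\}.
\]
The supremum is over finite families with $y_k\le t$ and $\sum c_k=0$. Note that $\cE_t(cf)=c^2\cE_t(f)$. Set
\begin{equation}\label{Lambda}
\Lambda(K)=\sup\Big\{\langle K,f\rangle:\ f(0)=0,\ \ \cE_t(f)\le\int_{-\infty}^tK^2\ \text{ for all }t\Big\}.
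\end{equation}
Let $Y$ be a centred Gaussian process with covariance $C_\gamma$. By the Riesz theorem, each $f$ in \eqref{Lambda} has the form $f(x)=\E[ZY(x)]$ with $\|Z\|_2\le\|K\|$. Thus $\Lambda(K)\le\|K\|Q(K)^{1/2}$. In the fractional case, the Riesz theorem and \eqref{total} give
\begin{equation}\label{energy}
\sup_t\cE_t(f)<\infty\iff f=f(0)+\mathcal Iw\text{ for some }w\in L^2,\quad\text{and then }\ \cE_t(f)=\int_{-\infty}^tw^2 .
\end{equation}

\begin{lemma}\label{lem:bessel}
In the setting of Lemma \ref{lem:dec}, let $\|Z_n\|_2\le1$. Every subsequence has a further subsequence along which
\[
\E[Z_nN_n(\phi)]\to\sqrt{2q}\,\langle u,\phi\rangle\quad(\phi\in\mathcal V),\qquad\E[Z_nY_h(K)]\to\sqrt L\,\langle K,f\rangle,
\]
where $u\in L^2$, $f$ is continuous, $f(0)=0$, and
\begin{equation}\label{bessel}
\cE_t(f)+\int_t^\infty u^2\le1\qquad\text{for all }t\in\R .
\end{equation}
\end{lemma}

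\begin{proof}
Put $f_n(x)=\E[Z_nY_h(x)]/\sqrt L$. By Lemma \ref{lem:dec}, $\limsup|\E Z_nN_n(\phi)|\le\sqrt{2q}\|\phi\|$ and
\[
\limsup|f_n(x)-f_n(y)|^2\le C_\gamma(x,x)-2C_\gamma(x,y)+C_\gamma(y,y).
\]
A diagonal argument over countable dense sets of $\phi$ and $x$ gives $u$ and a continuous pointwise limit $f$ of $f_n$. Since $|f_n(x)|\le c|x|^{\gamma/2}$, we also have $\langle K,f_n\rangle\to\langle K,f\rangle$.

Let $y_k\le t$ and $\sum c_k=0$, and let $\phi\in\mathcal V$ vanish on $(-\infty,t)$. Put $U=\sum c_kY_h(y_k)/\sqrt L$ and $U'=N_n(\phi)/\sqrt{2q}$. For large $n$, the variable $V_\tau$ cancels in $U$, so $U$ is $\F_{\tau+ht}$-measurable. Also $\E[U'\mid\F_{\tau+ht}]=0$. Hence $\E[UU']=0$, and expanding $\E(Z_n-U-U')^2\ge0$ gives
\[
\big(2\E[Z_nU]-\E U^2\big)+\big(2\E[Z_nU']-\E U'^2\big)\le1 .
\]
Pass to the limit, and then take the supremum of each bracket.
\end{proof}

Apply the lemma to $Z_n=N_n(K)/\|N_n(K)\|_2$. By polarization, $u=K/\|K\|$. Then \eqref{bessel} says that $\pm\|K\|f$ satisfy the constraints in \eqref{Lambda}, and $\ell_n(K)\to\|K\|\langle K,f\rangle$ along the subsequence. Therefore $\limsup|\ell_n(K)|\le\Lambda(K)$.

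Suppose now that Assumption \ref{A3} holds. By It\^o's formula, $N_n(K)=\int_0^T\chi_sdB_s$, where
\begin{equation}\label{chi}
\chi_s=2(h\Delta)^{-1/2}K(x_{i-1})V_{t_{i-1}}(B_s-B_{t_{i-1}}),\qquad s\in(t_{i-1},t_i].
\end{equation}
Fix $x\neq0$ and $\delta>0$, and let $r=hx$. Once $\Delta\le\delta|r|$, we have $\E[\chi_s\mid\F_{(s-\delta|r|)^+}]=0$. So for large $n$,
\[
\E[N_n(K)Y_h(x)]=h^{-\gamma/2}\int_0^T\E\Big[\chi_s\big(\kappa_r(s)-\E[\kappa_r(s)\mid\F_{(s-\delta|r|)^+}]\big)\Big]ds .
\]
Apply the Cauchy--Schwarz inequality, and let $n\to\infty$ and then $\delta\to0$. This shows that the left side tends to zero. Dominated convergence in $x$ gives $\ell_n(K)\to0$. We have proved the following result.

\begin{theorem}\label{thm:mse}
Let Assumptions \ref{A1} and \ref{A2} hold, with no restriction on the dependence between $(\mu,\sigma)$ and $B$. For every admissible $K$,
\begin{equation}\label{new}
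\MSE_{n,h}(K)=2q\frac\Delta h\|K\|^2+Lh^\gamma Q(K)+2\sqrt{2qL\,\Delta h^{\gamma-1}}\;\ell_n(K)+o\Big(\frac\Delta h+h^\gamma\Big),
\end{equation}
and $\limsup|\ell_n(K)|\le\Lambda(K)\le\|K\|Q(K)^{1/2}$. Both statements hold uniformly over a uniform class. If the model satisfies Assumption \ref{A3}, then $\ell_n(K)\to0$ and \eqref{old} holds.
\end{theorem}

In view of Proposition \ref{prop:examples}(i), this contains \cite[Theorem 3.1]{FL}.

\subsection{Sharpness at the Optimal Bandwidth}

The new term matters only when $\Delta/h$ and $h^\gamma$ have the same order. A constant factor in $h$ can be absorbed into $K$, so from now on we take $h=h_n$, where
\[
h_n=\Big(\frac{2q\Delta}L\Big)^{1/(1+\gamma)},\qquad \psi_n:=\frac{2q\Delta}{h_n}=Lh_n^\gamma=(2q\Delta)^{\gamma/(1+\gamma)}L^{1/(1+\gamma)} .
\]
Then \eqref{new} reads
\begin{equation}\label{normalized}
\psi_n^{-1}\MSE_{n,h_n}(K)=\|K\|^2+Q(K)+2\ell_n(K)+o(1).
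\end{equation}
The next theorem is proved in Section \ref{sec:lf}.

\begin{theorem}\label{thm:sharp}
In the fractional case, let $K$ be admissible. Then $\Lambda(K)>0$. There is a model in $\cP$, not depending on $n$, in which the set of limit points of $\ell_n(K)$ is exactly $[-\Lambda(K),\Lambda(K)]$.
\end{theorem}

Consequently, for every uniform class $\mathcal M\supset\cP$,
\begin{equation}\label{worst}
\limsup_n\ \psi_n^{-1}\sup_{\mathcal M}\MSE_{n,h_n}(K)=\mathcal R(K):=\|K\|^2+Q(K)+2\Lambda(K).
\end{equation}

\begin{example}\label{ex:ito}
Let $\gamma=1$ and $K(x)=\frac12e^{-|x|}$. Then $G(x)=\sgn(x)K(x)$. Taking $f=\mathcal IG$ in \eqref{Lambda} gives $\|K\|^2=Q(K)=\Lambda(K)=\frac14$. So the limit points of \eqref{normalized} can fill $[0,1]$, while \eqref{old} predicts $\frac12$.

Formula \eqref{old} fails even for a geometric Brownian motion of the filtration $\mathbb F$. Choose $n_k\to\infty$ so fast that the sets $O_k=\{s:h_{n_k}/k\le|s-\tau|\le kh_{n_k}\}$ are disjoint and shrink to $\tau$. On the grid of size $n_k$, and with $\sgn0=1$, put
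\[
\varrho_s=\sgn(s-\tau)\sgn(B_s-B_{t_{i-1}}),\qquad s\in O_k\cap(t_{i-1},t_i].
\]
Put $\varrho_s=1$ elsewhere, and let $W=\int\varrho\,dB$ and $V=ve^{\nu W}$. Then
\[
Y_h(K)=\nu h^{-1/2}\int_0^TG\big((s-\tau)/h\big)V_s\varrho_s\,dB_s+o_{L^2}(1).
\]
By \eqref{chi} and the It\^o isometry,
\[
\ell_{n_k}(K)\to\frac{2\nu q\|K\|^2}{\sqrt{2qL}}\int_0^1\sqrt{2s/\pi}\,ds=\frac1{3\sqrt\pi}.
\]
Along $n_k$, the MSE thus exceeds \eqref{old} by the factor $1+4/(3\sqrt\pi)\approx1.75$. Chen et al.\ \cite{Chen} use a related oscillation within sampling intervals to shift the centring of a leverage estimator.
\end{example}

\section{Kernel Selection and the Minimax Risk}

We stay in the fractional case for the rest of the paper. We first optimize the kernel when the leverage is regular. We then let the leverage be arbitrary and optimize over all estimators.

\subsection{Optimal Kernel under Regular Leverage}\label{sec:wiener}

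Under Assumption \ref{A3} we have to minimize $\|K\|^2+Q(K)$. With $S(\lambda)=s_\gamma|\lambda|^{-1-\gamma}$, Plancherel's identity gives
\[
\|K\|^2+Q(K)=\frac1{2\pi}\int\big(|\hat K|^2+S|1-\hat K|^2\big)
=\frac1{2\pi}\int\frac S{1+S}+\frac1{2\pi}\int(1+S)\Big|\hat K-\frac S{1+S}\Big|^2 .
\]
This is Wiener's computation. The first integral on the right is a beta integral, and we check in the Appendix that the minimizer is admissible. This solves the problem treated numerically in \cite[Section 4.3]{FL}.

\begin{proposition}\label{prop:wiener}
For $\gamma\in(0,2)$, the minimum of $\|K\|^2+Q(K)$ over admissible kernels equals $r_\gamma$ and is attained at $K_\gamma$, where
\[
\hat K_\gamma(\lambda)=\frac1{1+|\lambda|^{1+\gamma}/s_\gamma},\qquad r_\gamma=K_\gamma(0)=\frac{s_\gamma^{1/(1+\gamma)}}{(1+\gamma)\sin\frac\pi{1+\gamma}} .
\]
In particular, $K_1(x)=\frac12e^{-|x|}$ and $r_1=\frac12$.
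\end{proposition}

\subsection{Optimal Estimation under Arbitrary Leverage}\label{sec:minimax}

An \emph{estimator} is now any measurable function $\hat V$ of $X_{t_0},\dots,X_{t_n}$. For a model $P$, let $\Bay_n(P)=\inf_{\hat V}\E_P(\hat V-V_\tau)^2$. This is the least risk available to someone who knows $P$. Recall $R_\gamma$ from \eqref{Rgamma}.

\begin{theorem}\label{thm:minimax}
Let $\gamma\in(0,2)$ and let $\mathcal M$ be any uniform class containing $\cP$. Then
\[
\lim_{n\to\infty}\psi_n^{-1}\inf_{\hat V}\sup_{P\in\mathcal M}\E_P(\hat V-V_\tau)^2=\inf_{K\text{ admissible}}\mathcal R(K)=R_\gamma .
\]
Moreover, there is a single model $P\in\cP$ for which $\limsup_n\psi_n^{-1}\Bay_n(P)=R_\gamma$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
We show that $\inf_K\mathcal R(K)\le R_\gamma$. The lower bounds are proved in Section \ref{sec:lf}. The set
\[
\mathcal B=\Big\{(u,w)\in L^2\times L^2:\ \int_{-\infty}^tw^2+\int_t^\infty u^2\le1\text{ for all }t\Big\}
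\]
is convex, closed and bounded, hence weakly compact. By Lemma \ref{lem:dec}, the error divided by $\psi_n^{1/2}$ equals $N_n(K)/\sqrt{2q}+Y_h(K)/\sqrt L+o_{L^2}(1)$. Let $Z_n$ be this sum of two terms, scaled to unit norm, or zero if the sum vanishes. Lemma \ref{lem:bessel}, \eqref{energy} and \eqref{worst} give
\[
\mathcal R(K)^{1/2}\le\max_{(u,w)\in\mathcal B}\langle K,u+\mathcal Iw\rangle .
\]
Let $K$ range over the convex set of $C_c^\infty$ functions with integral one. The pairing equals $\langle K,u\rangle+\langle G,w\rangle$, so it is affine and continuous in each argument, with the weak topology on $\mathcal B$. Since $\mathcal B$ is compact, Sion's minimax theorem \cite{Sion} lets us exchange $\inf_K$ and $\max_{\mathcal B}$.

Now $\inf_K\langle K,u+\mathcal Iw\rangle=-\infty$ unless $u+\mathcal Iw$ equals a constant $c$ almost everywhere, and then the infimum is $c$. In that case $f=c-\mathcal Iw$ satisfies $f=u$ a.e., $\cD f=-w$ and $f(0)=c$. Hence $c^2\le R_\gamma$.
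\end{proof}

\begin{corollary}\label{cor}
For all $\gamma\in(0,2)$,
\[
r_\gamma<R_\gamma\le(1+\gamma)\gamma^{-\gamma/(1+\gamma)}\,r_\gamma\le2r_\gamma ,
\]
and $R_\gamma=2r_\gamma$ if and only if $\gamma=1$. For $\gamma=1$ the minimax MSE is asymptotic to $\sqrt{2qL\Delta}$. It is attained by the kernel $\frac12e^{-|x|}$ with bandwidth $\sqrt{2q\Delta/L}$.
\end{corollary}

\begin{proof}
Take $f=K_\gamma$. By \eqref{sob}, $\|f\|^2+\|\cD f\|^2=r_\gamma=f(0)$. Therefore
\[
\int_{-\infty}^t(\cD f)^2+\int_t^\infty f^2=r_\gamma-d(t),\qquad d(t):=\int_{-\infty}^tf^2+\int_t^\infty(\cD f)^2 .
\]
The function $d$ is continuous on $[-\infty,\infty]$. If $d(t)=0$, then $f$ vanishes up to $t$, and so does $\cD f$ by \eqref{energy}. This forces $\cD f=0$ everywhere, which is false. Hence $\min d>0$ and $R_\gamma\ge r_\gamma^2/(r_\gamma-\min d)>r_\gamma$.

Replacing $K$ by $K(\cdot/c)/c$ multiplies $\|K\|^2$ by $1/c$ and $Q(K)$ by $c^\gamma$. The optimality of $K_\gamma$ thus gives $\|K_\gamma\|^2=\gamma Q(K_\gamma)=\gamma r_\gamma/(1+\gamma)$. Apply $R_\gamma\le(\|K\|+Q(K)^{1/2})^2$ to the dilate of $K_\gamma$ with $c=\gamma^{-1/(1+\gamma)}$. This gives the second inequality. Its factor equals $p^{-p}(1-p)^{-(1-p)}$ with $p=\gamma/(1+\gamma)$, which is at most $2$, with equality only at $\gamma=1$.

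For $\gamma=1$, the function $f(x)=e^{-|x|}$ has $|f'|=f$ and $\|f\|=1$. So $R_1\ge1=\mathcal R(K_1)$.
\end{proof}

\begin{remark}
For $\gamma\ne1$ we have no closed form for $R_\gamma$, and we do not claim that one kernel attains the infimum. The bandwidth uses $(q,L,\gamma)$, as does the optimal bandwidth in \cite[Section 3]{FL}. Finally, in the least favourable models $W$ is a Brownian motion in law but not an $\mathbb F$-martingale. The factor $2$ is therefore exact for the class defined by Assumptions \ref{A1} and \ref{A2}. We do not assert it for the smaller class in which $W$ is an $\mathbb F$-Brownian motion, as in Example \ref{ex:ito}.
\end{remark}

\section{Least Favourable Leverage}\label{sec:lf}

We now build models in which the volatility reacts to past sampling noise while its own law stays fixed. We first treat one sampling frequency and then superpose infinitely many. For $\phi\in L^2$, put $\phi_h(s)=h^{-1/2}\phi((s-\tau)/h)$ and $W_h(\phi)=\int\phi_h\,dW$.

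\subsection{A Triangular Gaussian Coupling}

Let $1/\delta\ge2$ be an integer. Divide $[-1/\delta,1/\delta)\setminus[-\delta,\delta)$ into intervals $A_1,\dots,A_m$ of length $\delta$, listed from left to right. Put $e_j=\delta^{-1/2}1_{A_j}$ and $\Pi\phi=(\langle\phi,e_j\rangle)_{j\le m}$. As $\delta\to0$, we have $\Pi\phi\cdot\Pi\phi'\to\langle\phi,\phi'\rangle$ for all $\phi,\phi'\in L^2$.

A \emph{design} consists of $\delta$ and a strictly lower triangular $m\times m$ matrix $\Theta$ such that
\[
\Sigma=\begin{pmatrix}I&\Theta^\top\\ \Theta&I\end{pmatrix}
\]
is positive definite. We denote by $\rho$ the density of $N(0,\Sigma)$ with respect to $N(0,I_{2m})$.

\begin{lemma}\label{lem:design}
Let $(u,w)\in\mathcal B$ and $p\in(0,1)$. For all small $\delta$ there is a design such that $\alpha=p\Pi u$ and $\beta=p\Pi w$ satisfy
\[
(\alpha,\beta)^\top\Sigma^{-1}(\alpha,\beta)\le1,\qquad|\Theta\alpha-\beta|^2\le1-|\alpha|^2 .
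\]
\end{lemma}

\begin{proof}
For small $\delta$ and every $j$,
\[
\sum_{l\le j}\beta_l^2+\sum_{l\ge j}\alpha_l^2\le p^2\Big(1+\int_{A_j}u^2\Big)<1 .
\]
Hence $c_j:=1-\sum_{l\ge j}\alpha_l^2-\sum_{l<j}\beta_l^2>\beta_j^2$. Take independent standard normals $\eta_1,\dots,\eta_m$ and $\zeta_0,\dots,\zeta_m$. Define $\Xi_1=(1-|\alpha|^2)^{1/2}\zeta_0$ and
\[
\omega_j=\frac{\beta_j}{c_j}\Xi_j+\Big(1-\frac{\beta_j^2}{c_j}\Big)^{1/2}\zeta_j,\qquad\Xi_{j+1}=\Xi_j+\alpha_j\eta_j-\beta_j\omega_j .
\]
Suppose that $\Xi_j$ has variance $c_j$ and is independent of $\omega_1,\dots,\omega_{j-1}$. Then $\omega_j$ is standard normal, is independent of its predecessors, and satisfies $\Cov(\Xi_j,\omega_j)=\beta_j$. Since $\eta_j$ is independent of all these variables, the same hypothesis holds for $j+1$. By induction, $\omega\sim N(0,I)$.

The matrix $\Theta=\E[\omega\eta^\top]$ is strictly lower triangular. The covariance $\Sigma$ of $(\eta,\omega)$ is nonsingular, because each $\omega_j$ contains a new variable $\zeta_j$. The standard normal variable
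\[
Z=\Xi_1+\alpha\cdot\eta=\Xi_{m+1}+\beta\cdot\omega
\]
has covariance $(\alpha,\beta)$ with $(\eta,\omega)$. Its projection on the span of $(\eta,\omega)$ has variance at most one, which is the first inequality. Finally $\beta-\Theta\alpha=\Cov(\omega,\Xi_1)$, and Bessel's inequality gives the second.
\end{proof}

\subsection{Models with Feedback}

A \emph{layer} is a design together with a sample size $n$. It occupies the time blocks $\tau+h_nA_j$. We take $n$ so large that each block lies in $(0,T)$, contains a sampling interval, and is farther than $2\Delta$ from $\tau$. The sum of $b_i^2$ over the $I_i$ contained in block $j$ has a chi-square law. Let $\eta_j$ be the increasing function of this sum that is exactly standard normal.

Consider finitely or countably many layers with disjoint blocks. Let $W^0$ be a two-sided Brownian motion independent of $B$. In each layer put $\omega^0_j=W^0_h(e_j)$ and $\omega=\Theta\eta+(I-\Theta\Theta^\top)^{1/2}\omega^0$. Define
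\[
W_t=W^0_t+\sum_{\text{layers}}\ \sum_j(\omega_j-\omega_j^0)\int_0^t(e_j)_h(s)\,ds .
\]
The functions $(e_j)_h$ are orthonormal. The $\omega_j$ are independent standard normals, and they are independent of the part of $W^0$ orthogonal to these functions. So the series converges in $L^2$, and $W$ has a version that is a Brownian motion.

Let $\F_t$ be generated by all of $W^0$ and by $(B_s)_{s\le t}$. Then $B$ is an $\mathbb F$-Brownian motion. Since $\Theta$ is strictly lower triangular, $\omega_j$ is known when block $j$ starts, so $W$ is adapted. We have thus defined a model in $\cP$.

Let $P_0$ be the law under which $W$ and $B$ are independent. With finitely many layers, the law of $(W,B)$ has density $\prod\rho(\eta,\omega)$ with respect to $P_0$. The product is over the layers, and $\omega_j=W_h(e_j)$.

The next two results are proved in the Appendix. The first gives the effect of a layer at its own frequency. The second says that much finer layers do not disturb it.

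\begin{proposition}\label{prop:layer}
Fix a design and finitely many layers, possibly none. For large $n$, let $P_n$ be obtained by adding the layer with this design and sample size $n$.
\begin{enumerate}
\item[(a)] Under $P_n$, $\ell_n(K)\to(\Pi G)^\top\Theta\,\Pi K$ for every admissible $K$.
\item[(b)] Let $0\neq f\in C_c^\infty$, $w=\cD f$ and $z=(-\Pi f,\Pi w)$. Then
\[
\liminf_n\psi_n^{-1}\Bay_n(P_n)\ge\frac{f(0)^2}J,\qquad J=z^\top\Sigma^{-1}z+\|f\|^2+\|w\|^2-|z|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:patch}
Let $P$ have finitely many layers. Fix $n$ such that no sampling interval containing $\tau$ meets their blocks. Let $P'$ be obtained by adding layers inside $[\tau-d,\tau+d]$. As $d\to0$, the quantities $\MSE_{n,h_n}(K)$ and $\Bay_n$ under $P'$ converge to their values under $P$, uniformly in the added layers.
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:sharp} and \ref{thm:minimax}}

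\subsubsection*{Step 1. Values of the leverage term}

Let $t_*=\inf\{t:\int_{-\infty}^tK^2>0\}$. Choose $f\in C_c^\infty((t_*,\infty)\setminus\{0\})$ with $\langle K,f\rangle>0$. The energy $\cE_t(f)$ is bounded, and it is zero for $t$ to the left of the support of $f$. So a small multiple of $f$ satisfies the constraints in \eqref{Lambda}, and $\Lambda(K)>0$.

The constraint set is convex and symmetric. By \eqref{energy}, every $\ell$ with $|\ell|<\Lambda(K)$ therefore equals $\langle G,w\rangle$ for some $w$ with $(K,w)/\|K\|\in\mathcal B$. Apply Lemma \ref{lem:design} to this pair, with $p\to1$ and $\delta\to0$. Then $|\alpha|\to1$, so $|\Theta\Pi K-\Pi w|\to0$. The limit in Proposition \ref{prop:layer}(a) can thus be made arbitrarily close to $\ell$.

\subsubsection*{Step 2. The minimax lower bound}

The supremum over $t$ of the expression constrained in \eqref{Rgamma} lies between $\frac12(\|f\|^2+\|\cD f\|^2)$ and $\|f\|^2+\|\cD f\|^2$. Its square root is therefore an equivalent Sobolev norm of order $H+\frac12>\frac12$. For this norm $C_c^\infty$ is dense and $f\mapsto f(0)$ is continuous. Hence \eqref{Rgamma} may be restricted to $f\in C_c^\infty$.

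For such an $f$, apply Lemma \ref{lem:design} to $(-f,\cD f)\in\mathcal B$. This gives $J\le p^{-2}+o(1)$ as $\delta\to0$. The bound in Proposition \ref{prop:layer}(b) can thus be made to exceed any number below $R_\gamma$. The minimax risk is at least $\Bay_n(P_n)$. Together with \eqref{worst} and the upper bound, this proves the display in Theorem \ref{thm:minimax}.

\subsubsection*{Step 3. A single model}

Let $(\ell^{(k)})$ be a sequence in $(-\Lambda(K),\Lambda(K))$ whose limit points fill the closed interval. Suppose that $k-1$ layers and a radius $d_{k-1}>0$ have been chosen. By Step 1 and \eqref{normalized}, we can add a layer inside $[\tau-d_{k-1},\tau+d_{k-1}]$, with sample size $n_k>n_{k-1}$, such that
\[
\big|\psi_{n_k}^{-1}\MSE_{n_k,h_{n_k}}(K)-\|K\|^2-Q(K)-2\ell^{(k)}\big|<1/k .
\]
By Lemma \ref{lem:patch}, there is $d_k<d_{k-1}$ such that this inequality survives the addition of any layers inside $[\tau-d_k,\tau+d_k]$. In the model containing all the layers, it holds for every $k$. With \eqref{normalized} and Theorem \ref{thm:mse}, this proves Theorem \ref{thm:sharp}.

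The same induction, using Step 2, gives a model with $\psi_{n_k}^{-1}\Bay_{n_k}>R_\gamma-1/k$ for every $k$. This completes the proof of Theorem \ref{thm:minimax}.\qed

\appendix
\section{Technical Proofs}

\subsubsection*{Proof of Proposition \ref{prop:examples}}

(i) Here $V$ is $\F_0$-measurable, so $\kappa_r=0$.

(ii) The probability measures $|r|^{-\gamma}g_r(s-\tau)^2ds$ converge weakly to the point mass at $\tau$. The It\^o isometry and the Cauchy--Schwarz inequality then give Assumption \ref{A2}. Up to an error $o(|r|^H)$ in $L^2(ds\otimes dP)$, we have $\kappa_r(s)=g_r(s-\tau)\vartheta_s^{(1)}$. Since $\|\vartheta_s-\E[\vartheta_s\mid\F_{s'}]\|_2\le\|\vartheta_s-\vartheta_{s'}\|_2$, the same weak convergence gives Assumption \ref{A3}.

(iii) Put $Z_r=B^H_{\tau+r}-B^H_\tau$. Taylor's formula gives $V_{\tau+r}-V_\tau=\nu V_\tau Z_r+O_{L^2}(|r|^\gamma)$. Exponential tilting of a Gaussian vector gives
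\[
\E[V_\tau^2Z_rZ_s]=q\big\{C_\gamma(r,s)+4\nu^2\Cov(B^H_\tau,Z_r)\Cov(B^H_\tau,Z_s)\big\}.
\]
Also $2\Cov(B_\tau^H,Z_r)=(\tau+r)^\gamma-\tau^\gamma-|r|^\gamma=o(|r|^{\gamma/2})$. This proves Assumption \ref{A2}, and Assumption \ref{A1} is clear. Both are uniform because the law of $V$ is fixed.\qed

\subsubsection*{Proof of Lemma \ref{lem:dec}}

The assumptions give $\|V_t-V_\tau\|_2\le c|t-\tau|^{\gamma/2}$ on $[0,T]$. The statements about $Y_h$ follow from this bound, Assumption \ref{A2} and dominated convergence.

Let $\phi^n$ equal $\phi(x_{i-1})$ on $[x_{i-1},x_i)$, $i\in\mathbb Z$. Then $\int|\phi^n-\phi|\le(\Delta/h)\mathrm{TV}(\phi)$, so $\phi^n\to\phi$ in $L^1$ and $L^2$. By orthogonality of martingale differences,
\[
\E N_n(\phi)^2=\frac{2\Delta}h\sum_i\phi(x_{i-1})^2\,\E V_{t_{i-1}}^2\to2q\|\phi\|^2 .
\]

Let $M=\int\sigma dB$. The H\"older and Burkholder inequalities give $\|(\Delta_iX)^2-(\Delta_iM)^2\|_2\le c\Delta^{3/2}$. The drift therefore changes the estimator by $O_{L^2}(\sqrt\Delta)$, which is $o(\sqrt{\Delta/h})$. Next, the variables
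\[
d_i=(\Delta_iM)^2-\int_{I_i}V_tdt-\Delta V_{t_{i-1}}(b_i^2-1)
\]
are martingale differences with $\|d_i\|_2\le c\Delta$. Since $\|\sigma_s-\sigma_t\|_4^2\le\|V_s-V_t\|_2$, the same inequalities give $\|d_i\|_2=o(\Delta)$ uniformly for $|t_{i-1}-\tau|\le\sqrt h$. The remaining indices carry a vanishing part of $\|K^n\|^2$. Hence $h^{-1}\sum K(x_{i-1})d_i=o_{L^2}(\sqrt{\Delta/h})$. Finally,
\[
\frac1h\sum_iK(x_{i-1})\int_{I_i}V_tdt-V_\tau=h^{\gamma/2}Y_h(K)-V_\tau\int_{[x_0,x_n]^c}K+O_{L^2}(\Delta/h).
\]
The last integral is $o(h^{\gamma/2})$ by admissibility. All these bounds are uniform over a uniform class.\qed

\subsubsection*{Admissibility of $K_\gamma$}

Let $k=\hat K_\gamma$ and $k_1(\lambda)=\lambda k(\lambda)$. Since $k,k''\in L^1$, the kernel $K_\gamma$ is continuous and $O(x^{-2})$. This gives the moment condition, and $\int K_\gamma=k(0)=1$. Since $k_1',k_1''\in L^1$, the distributions $xK_\gamma'$ and $x^2K_\gamma'$ are bounded continuous functions. Moreover $\int k_1'=0$ and $\int|\lambda|^{\gamma/2}|k_1'|<\infty$, so
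\[
|xK_\gamma'(x)|\le\int|e^{i\lambda x}-1||k_1'(\lambda)|d\lambda\le c|x|^{\gamma/2}.
\]
Thus $K_\gamma'$ is integrable on $\R\setminus\{0\}$, and $K_\gamma$ has bounded variation.\qed

\subsubsection*{Proof of Proposition \ref{prop:layer}}

Let $D>0$ be the density of the fixed layers. Then $dP_n=D\rho(\eta,\omega)\,dP_0$, where $(\eta,\omega)$ belongs to the new layer, and $\E_0[DV_\tau^2]=q$. Put
\[
\epsilon=\nu h^H=\sqrt{2\Delta/h},\qquad S_n(\phi)=\frac\epsilon2\sum_i\phi(x_{i-1})(b_i^2-1),
\]
so that $\psi_n=q\epsilon^2$.

Under $P_0$, the finite-dimensional laws of $(S_n,W_h)$ converge to those of two independent white noises $(\mathsf S,\mathsf W)$, by Lyapunov's theorem. The convergence holds jointly with any fixed random variable, which is independent of the limit. To see this, first approximate the test functions by compactly supported ones. Then $(S_n,W_h)$ is eventually independent of the increments of $(W,B)$ outside any fixed neighbourhood of $\tau$. These increments generate the whole $\sigma$-field as the neighbourhood shrinks.

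The distribution functions of standardized chi-square variables converge uniformly to the normal one. Hence $\eta_j-S_n(e_j)\to0$ in probability, and $(\eta,\omega)$ converges jointly with the above to $\xi=\big((\mathsf S(e_j))_j,(\mathsf W(e_j))_j\big)$.

\medskip\noindent\emph{Part (a).} Uniformly over $\cP$,
\[
Y_h(K)=\nu V_\tau W_h(G)+o_{L^2}(1),\qquad N_n(K)=\sqrt2\,V_\tau S_n(K)+o_{L^2}(1).
\]
The first relation follows from the expansion in the proof of Proposition \ref{prop:examples}(iii) and dominated convergence. For the second, truncate $K$ to $[-c,c]$. In the limit, this changes both sides by at most a constant times $\|K1_{[-c,c]^c}\|$ in $L^2$. Then replace $V_{t_{i-1}}$ by $V_{\tau-ch}$, using orthogonality, and $V_{\tau-ch}$ by $V_\tau$, using H\"older's inequality. It follows that
\[
\ell_n(K)=q^{-1}\E_{P_n}[V_\tau^2S_n(K)W_h(G)]+o(1).
\]
Each of the three factors has bounded moments of every order, since its law is the same throughout $\cP$. The densities $D\rho(\eta,\omega)$ converge in law to a variable of mean one, so they are uniformly integrable. Therefore
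\[
\ell_n(K)\to q^{-1}\E_0[DV_\tau^2]\;\E[\rho(\xi)\mathsf S(K)\mathsf W(G)]=(\Pi G)^\top\Theta\,\Pi K .
\]

\medskip\noindent\emph{Part (b).} We shift the volatility while keeping the data fixed. All $o_P$ terms refer to $P_0$.

\smallskip\noindent\emph{The shift.} Let $\mathbf x=(\Delta_iX)_i$ and $v_i=\int_{I_i}V_tdt$. Under $P_0$ and given $W$, the variables $\zeta_i=\Delta_iX/\sqrt{v_i}$ are independent standard normals. The pairs $(\zeta_i,b_i)$ are conditionally independent and Gaussian. Their correlations tend to one uniformly in $i$, because $\sigma$ is positive and continuous. Let $\tilde S_n$ be $S_n$ with $\zeta_i$ in place of $b_i$. Computing the conditional variance gives $\tilde S_n(\phi)-S_n(\phi)=o_P(1)$. So $\xi_n:=\big((\tilde S_n(e_j))_j,\omega\big)$ is a function of $(W,\mathbf x)$, and $\xi_n=(\eta,\omega)+o_P(1)$.

Fix $\theta>0$ and define $\Psi(W,\mathbf x)=(W+\theta\int_0^\cdot w_h,\ \mathbf x)$. By scaling,
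\[
\langle g_t,w_h\rangle=h^H\{f((t-\tau)/h)-f(-\tau/h)\},
\]
and $f(-\tau/h)=0$ for large $n$. Hence $V_t\circ\Psi=V_te^{\theta\epsilon f((t-\tau)/h)}$ and $v_i\circ\Psi=v_ie^{\theta\epsilon f_i}$. Here $f_i$ depends only on $W$, equals $f(x_{i-1})+O(\Delta/h)$, and is nonzero for only $O(h/\Delta)$ indices.

By the Cameron--Martin formula and the conditional law of $\mathbf x$, every bounded $F(W,\mathbf x)$ satisfies
\begin{equation}\label{shift}
\E_0F=\E_0[(F\circ\Psi)\mathcal L_n],
\end{equation}
where
\[
\log\mathcal L_n=-\theta W_h(w)-\frac{\theta^2}2\|w\|^2-\frac12\sum_i\Big\{\theta\epsilon f_i+\zeta_i^2\big(e^{-\theta\epsilon f_i}-1\big)\Big\}.
\]
Put $\Gamma_n=W_h(w)-\tilde S_n(f)$ and $s^2=\|f\|^2+\|w\|^2$. Expand the exponential to second order, and use $\epsilon^2=2\Delta/h$ and the law of large numbers given $W$. This yields
\[
\log\mathcal L_n=-\theta\Gamma_n-\tfrac12\theta^2s^2+o_P(1),\qquad\xi_n\circ\Psi=\xi_n+\theta z+o_P(1).
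\]
For the second relation we used $\zeta_i^2\circ\Psi=\zeta_i^2e^{-\theta\epsilon f_i}$. The $\mathcal L_n$ are uniformly integrable, since they and their limit in law have mean one.

\smallskip\noindent\emph{The fixed layers.} The variable $U=DV_\tau^2/q$ is a function of $(W,X)$, because $B=\int\sigma^{-1}dX$. It is therefore a limit in probability of uniformly continuous functions of finitely many values of $W$ and $X$. Move the times at which $X$ is evaluated to the nearest grid points. The shift changes each fixed $W_t$ by $\theta\int_0^tw_h$, which tends to zero because $w_h\to0$ weakly in $L^2$. A diagonal argument then gives functions $U_n$ of $(W,\mathbf x)$ with $U_n=U+o_P(1)$ and $U_n\circ\Psi=U+o_P(1)$.

\smallskip\noindent\emph{The limit.} Let $\hat V_n$ attain $\Bay_n(P_n)$ and put $a_n=(\hat V_n-V_\tau)/(\epsilon V_\tau)$. Then
\[
\psi_n^{-1}\Bay_n(P_n)=\E_0[U\rho(\eta,\omega)a_n^2].
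\]
Take a subsequence along which this tends to its lower limit, which we may assume finite. The weights $U\rho(\eta,\omega)$ converge in law to a strictly positive variable, so $a_n$ is tight under $P_0$. Since $\Psi$ does not change $\hat V_n$, we get $a_n\circ\Psi=a_n-\theta f(0)+o_P(1)$.

Along a further subsequence, $(a_n,\xi_n,\Gamma_n,U_n)$ converges in law to some $(a,\xi,\Gamma,U)$. Here $\Gamma=z\cdot\xi+\Gamma'$, where $\Gamma'\sim N(0,s^2-|z|^2)$ and $U,\xi,\Gamma'$ are independent. Let $\E^*$ denote expectation with the weight $U\rho(\xi)$, which has mean one. By Fatou's lemma, the lower limit is at least $\E^*a^2$.

Passing to the limit in \eqref{shift} gives, for bounded continuous $F$,
\[
\E F(a,\xi,U)=\E\big[F(a-\theta f(0),\,\xi+\theta z,\,U)\,e^{-\theta\Gamma-\theta^2s^2/2}\big].
\]
This is an equality of two measures, so it extends to the integrable function $F=U\rho(\xi)a$. With $Z=z^\top\Sigma^{-1}\xi+\Gamma'$, a direct calculation gives
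\[
\frac{\rho(\xi+\theta z)}{\rho(\xi)}\,e^{-\theta\Gamma-\theta^2s^2/2}=e^{-\theta Z-\theta^2J/2}.
\]
Under $\E^*$, the variable $Z$ is $N(0,J)$. We conclude that $\theta f(0)=\E^*[a(e^{-\theta Z-\theta^2J/2}-1)]$. By the Cauchy--Schwarz inequality,
\[
\liminf_n\psi_n^{-1}\Bay_n(P_n)\ge\E^*a^2\ge\frac{\theta^2f(0)^2}{e^{\theta^2J}-1}.
\]
Letting $\theta\to0$ proves (b).\qed

\subsubsection*{Proof of Lemma \ref{lem:patch}}

Let $O=[\tau-d,\tau+d]$, and let $I^*$ be the union of the one or two sampling intervals containing $\tau$. Take $d$ so small that $O$ lies in the interior of $I^*$.

Applying only the added layers to $W^0$ gives a Brownian motion that is independent of the increments of $B$ outside $O$. The old layers use only those increments. Hence $W$ and the increments of $B$ outside $O$ have the same joint law under $P$ and $P'$. The same is then true of $(V_\tau,\mathbf y)$, where $y_i=\int_{I_i\setminus O}\sigma\,dB$.

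In either model, condition on $W$ and on the increments of $B$ outside $I^*\setminus O$. No layer uses the remaining increments. So the $y_i$ with $I_i\subset I^*$ are conditionally independent centred normals with variances $\int_{I_i\setminus O}V$. The differences $\Delta_iX-y_i=\int_{I_i\cap O}\sigma\,dB$ are fixed by the conditioning. The total variation distance between the laws of $(V_\tau,\mathbf x)$ and $(V_\tau,\mathbf y)$ is therefore at most
\[
\sum_{I_i\subset I^*}\E\Big[1\wedge\frac{|\int_{I_i\cap O}\sigma\,dB|}{(\int_{I_i\setminus O}V)^{1/2}}\Big].
\]
The numerator has second moment at most $cd$. The denominator has the same law throughout $\cP$, and it increases to a positive limit as $d\to0$. So the law of $(V_\tau,\mathbf x)$ under $P'$ converges in total variation to its law under $P$, uniformly in the added layers.

For fixed $n$, the error of the kernel estimator has bounded fourth moments over $\cP$. Its MSE therefore converges. For $\Bay_n$, replacing $V_\tau$ by $V_\tau\wedge c$ changes $\Bay_n^{1/2}$ by at most $\|(V_\tau-c)^+\|_2$, which is small for large $c$ uniformly over $\cP$. For the truncated target we may restrict estimators to $[0,c]$, and the least risk is then $c^2$-Lipschitz in total variation.\qed

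\begin{thebibliography}{99}
\bibitem{BP} K. Back and H. Pedersen (1998). Long-lived information and intraday patterns. \emph{J. Financial Markets} 1.
\bibitem{BFZ} B. C. Boniece, J. E. Figueroa-L\'opez and T. Zhou (2025). Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.
\bibitem{CR} D. G. Chapman and H. Robbins (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22.
\bibitem{Chen} Z. Chen, M. Cheng, C. D. Wang and Z. Xiong (2026). High-frequency inference for the leverage effect under rough volatility with microstructure noise. arXiv:2611.00965.
\bibitem{Chong} C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski (2024). Statistical inference for rough volatility: central limit theorems. \emph{Ann. Appl. Probab.} 34.
\bibitem{Don} D. L. Donoho (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
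\bibitem{FanWang} J. Fan and Y. Wang (2008). Spot volatility estimation for high-frequency data. \emph{Stat. Interface} 1.
\bibitem{FL} J. E. Figueroa-L\'opez and C. Li (2016). Optimal kernel estimation of spot volatility of stochastic differential equations. arXiv:1612.04507. Published in \emph{Stochastic Process. Appl.} 130 (2020); our numbering refers to the arXiv version.
\bibitem{FW} J. E. Figueroa-L\'opez and B. Wu (2024). Kernel estimation of spot volatility with microstructure noise using pre-averaging. \emph{Econometric Theory} 40.
\bibitem{FN} D. P. Foster and D. B. Nelson (1996). Continuous record asymptotics for rolling sample variance estimators. \emph{Econometrica} 64.
\bibitem{GJR} J. Gatheral, T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quant. Finance} 18.
\bibitem{JP} J. Jacod and P. Protter (2012). \emph{Discretization of Processes}. Springer.
\bibitem{Kri} D. Kristensen (2010). Nonparametric filtering of the realized spot volatility: a kernel-based approach. \emph{Econometric Theory} 26.
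\bibitem{Kyle} A. S. Kyle (1985). Continuous auctions and insider trading. \emph{Econometrica} 53.
\bibitem{Lance} E. C. Lance (1969). Some properties of nest algebras. \emph{Proc. London Math. Soc.} 19.
\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness (1968). Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.} 10.
\bibitem{MK} G. V. Moustakides and S. A. Kassam (1983). Robust Wiener filters for random signals in correlated noise. \emph{IEEE Trans. Inform. Theory} 29.
\bibitem{Nel} D. B. Nelson (1996). Asymptotically optimal smoothing with ARCH models. \emph{Econometrica} 64.
\bibitem{PT} V. Pipiras and M. S. Taqqu (2002). Deconvolution of fractional Brownian motion. \emph{J. Time Ser. Anal.} 23.
\bibitem{Sion} M. Sion (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.
\bibitem{Wie} N. Wiener (1949). \emph{Extrapolation, Interpolation, and Smoothing of Stationary Time Series}. MIT Press.
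\end{thebibliography}

\end{document}
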